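# The exact entanglement law of the quantum restricted Boltzmann machine

Claude

*Autonomous unpublished manuscript*

> A neural network can represent a many-body wave function only if it can carry its entanglement. Short-range classical Boltzmann machines obey an area law. The trial state of a Quantum Restricted Boltzmann Machine (QRBM) comes from imaginary-time evolution of a product state under non-commuting couplings, and it has been open how much entanglement such an evolution can create. We answer this question for short-range machines with $n$ lattice sites and weights at most $J$. (1) The entropies of any nested family of regions with disjoint boundaries sum to $O(Jn)$. Hence translation-invariant machines obey an area law in every dimension, however large the weights are. The same holds for general imaginary-time and non-Hermitian evolution of product states. (2) Without translation invariance the area law is false. In dimension $D\ge2$, and for $J$ above a constant, the largest entropy of a cube of side $\ell$ is $\Theta(\min\{\ell^D,\sqrt{Jn\ell^{D-1}}\})$. On an $L\times L$ lattice with constant weights this reaches $\Theta(L^{3/2})$. It follows, with no complexity assumption, that the QRBM represents states beyond the reach of short-range classical networks and of projected entangled pair states with polynomial bond dimension.

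Entanglement is the basic measure of what a variational wave function can describe. For the Restricted Boltzmann Machine (RBM) of Carleo and Troyer [1], it is well understood. Deng et al. [2] proved that every short-range RBM obeys an area law: the entropy of a region is at most proportional to its boundary. Jia et al. [3] extended this to deep networks. Gao and Duan [4] showed that even a fully connected RBM cannot efficiently represent some circuit outputs exactly, unless the polynomial hierarchy collapses.

To go beyond these limits, Wu et al. [5] introduced the 2-Local QRBM (2L-QRBM), whose visible nodes interact through non-commuting couplings. They argued that it is universal when the weights may grow with the system, and they asked where the boundary of its representational power lies. Their trial state is a product state evolved in imaginary time. States of this kind also underlie thermal-state sampling [6] and the quantum imaginary time evolution algorithm [7].

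Little is known about their entanglement. Real-time evolution creates entropy at a rate proportional to the boundary [8], but that proof needs unitarity (see the discussion in [9]). Thermal states obey an area law [10]. Kuwahara et al. [11] improved its dependence on the inverse temperature to $\tilde O(\beta^{2/3})$. They noted that no upper bound was known for imaginary-time evolution of a product state, and raised the possibility that their bound extends to it. Commutator expansions control the evolution on chains [12] and at short times. Bouch [13] showed that they can diverge at a finite imaginary time in two dimensions. Beyond that time, to our knowledge, there was neither a nontrivial upper bound nor a counterexample to the area law.

In this paper we determine the entanglement of these states. (1) Imaginary time limits the *total* entanglement over many cuts. This sum rule gives an area law for homogeneous systems. (2) An inhomogeneous system can concentrate the whole allowance near one cut. We construct a 2L-QRBM with constant weights that does so, and it matches the upper bound up to a constant factor.

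## Results

**The short-range 2L-QRBM.** The Hamiltonian of [5] is

$$H=\sum_{i}\sum_{t\in\{x,y,z\}}b_i^tv_i^t+\sum_jm_jh_j^z+\sum_{i,j}W_{ij}v_i^zh_j^z+\sum_{s<k}\sum_{t\in\{x,y,z\}}K^t_{sk}v_s^tv_k^t. \tag{1}$$

Here $v_i^t$ and $h_j^z$ are Pauli operators on visible and hidden qubits, and the parameters are real. The trial state is

$$|\psi\rangle=\frac{|\Psi\rangle}{\|\Psi\|},\qquad |\Psi\rangle=\langle+|_h\,e^{H}\,|+\rangle_{vh}, \tag{2}$$

where every qubit starts in $|+\rangle$ and every hidden qubit is projected onto $|+\rangle$.

We place the nodes on $\Lambda=\{0,\dots,L-1\}^D$, with open or periodic boundary. There are $n=L^D$ sites and at most $q$ nodes per site. The machine is *short-range with weight bound $J$* if its couplings join only equal or neighbouring sites and all parameters have modulus at most $J$. Thus $J$ plays the role of the imaginary time.

For $A\subseteq\Lambda$, let $S(A)$ be the von Neumann entropy of the visible qubits in $A$. Let $\partial A$ be the set of sites of $A$ with a neighbour outside $A$. A family of regions is *admissible* if any two members are nested or disjoint, and their boundaries are pairwise disjoint. Concentric cubes are an example. All constants depend only on $D$ and $q$.

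**The entanglement law.** Our main result is the following.

**Theorem 1.** *Consider short-range 2L-QRBMs with weight bound $J$.*

*(i) Sum rule. If $J\ge1$, every admissible family $\mathcal A$ satisfies*
$$\sum_{A\in\mathcal A}S(A)\le CJn. \tag{3}$$

*(ii) Homogeneous machines. If $J\ge1$ and the machine is translation invariant on the torus, then $S(A)\le CJ|\partial A|$ for every rectangular box $A$.*

*(iii) General machines. Let $D\ge2$, $q\ge q_0$, $J\ge J_0$ and $L\ge L_0$. For every cube $A$ of side $\ell\le L/2$, the maximum over all parameters is*
$$\max S(A)=\Theta\Big(\min\big\{\ell^D,\ \sqrt{Jn\ell^{D-1}}\big\}\Big). \tag{4}$$
*The lower bound needs no hidden nodes. It is attained by a state within $O(n^{-2})$ of one that has this order of Bell pairs across the boundary of $A$ as a tensor factor.*

*(iv) Weak weights and chains. Suppose there are no hidden nodes. If $J$ is below a positive constant, then $S(A)\le CJ|\partial A|$ for every region. On open chains with $q\ge q_0$ and $J\ge J_0$, the supremum of the entropy across a cut, over all lengths and parameters, is $e^{\Theta(J)}$.*

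For constant weights and $\ell=\lfloor L/2\rfloor$, Eq. (4) gives $\Theta(L^{D-1/2})$, the geometric mean of area and volume. A full volume law is possible up to the scale $\ell\sim n^{1/(D+1)}$. Part (iv) shows that the restrictions on $D$ and $J$ are needed for this effect. It also shows that the bound $\tilde O(\beta^{2/3})$ of [11] does not extend to product states, even on a chain.

Theorem 1 follows from Theorems 2–4 in Methods, which we outline here.

For the upper bound, we write $e^H$ as an average over Poisson processes of local events, as in [14]. Each site records the order of its events by repeatedly bisecting time, which is the tree algorithm of [15]. The records form the bond labels of a tensor network, and their total length is $O(Jn)$ outside a negligible set. Passing to many copies turns this into a bound on entropies (Theorem 2). That step is in the spirit of the quantum functionals for non-crossing cuts in [16]. Sharing a cost among many cuts appears, in other settings, in [17, 18].

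For the lower bound, we design a reversible machine that distributes Bell pairs (Theorem 3). We run it with a Feynman clock [19] built from exact two-body switches, an idea developed by Nagaj [20]. A run of $T$ steps has the tiny amplitude $n^{-O(T)}$. However, the last step starts an avalanche across the lattice, which multiplies the amplitude by $e^{\Omega(Jn)}$. The completed run therefore dominates the state as long as $T\lesssim Jn/\ln n$ (Theorem 4). Fast growth of lattice trees is also the mechanism of [13]. Activation amplitudes of history states appear in Kuwahara's counterexample to Rényi area laws for ground states [21].

**Quantum advantage of the 2L-QRBM.** Take $D\ge2$, $J=J_0$ and $\ell=\lfloor n^{1/(D+1)}\rfloor$ in (iii). The trial state is $O(n^{-2})$-close to a state whose squared Schmidt coefficients across $A$ are all at most $2^{-c\ell^D}$. So any state with fidelity at least $1/n$ to the trial state has Schmidt rank at least $2^{c\ell^D}/(4n)$. Only $O(\ell^{D-1})$ bonds leave $A$. On the same lattice, reaching even this fidelity therefore requires:

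- bond dimension $\exp(\Omega(n^{1/(D+1)}))$ for a projected entangled pair state (PEPS);
- connection range $\Omega(n^{1/(D+1)})$ for a classical RBM, whatever its complex weights and number of hidden nodes, since range $R$ gives Schmidt rank $2^{O(R\ell^{D-1})}$ [2];
- depth $\Omega(n^{1/(D+1)})$ for a nearest-neighbour circuit with boundedly many qubits per site, even with postselection.

The advantage comes from the couplings $K$ that were added in [5]. If $K=0$, fixing the hidden spins on the sites next to the cut factorizes Eq. (2), and the area law holds.

**General imaginary-time evolution.** Parts (i) and (ii) hold, with the same proofs, for the normalized state $e^{H}|\phi\rangle$. Here $|\phi\rangle$ is any product over sites and $H$ is any nearest-neighbour operator on qudits, Hermitian or not. Part (ii) also holds for the expected entropy when $H$ and $\phi$ are random with a translation-invariant joint law. Translation invariance of $H$ alone is not enough: Theorem 5 gives one fixed Hamiltonian that attains Eq. (4), for constant $J$, from suitable basis states.

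## Discussion

The entanglement of a short-range QRBM obeys the sum rule (3). In a homogeneous system the allowance is shared evenly, and the area law follows at every finite imaginary time. In general, Eq. (4) is the exact limit, and it lies strictly beyond that of short-range classical networks.

Our separation concerns geometrically local models, and says nothing about a fully connected RBM. The extremal machines are fine-tuned, and we do not know whether the violation can survive constant perturbations of the weights. It also remains open whether the factor $J$ in (ii) is optimal for Hermitian $H$, and whether homogeneous trial states have PEPS approximations of polynomial bond dimension.

## Methods

**Standard facts.** We write $\mathrm{rk}_A$ for the Schmidt rank across $A$. We use strong subadditivity and the following facts; see [22] for (F1)–(F3) and [23] for (F4).

(F1) Removing $k$ qubits from a region changes its entropy by at most $k\ln2$.

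(F2) If two states are $\delta$-close, their entropies on a region of dimension $d$ differ by $O(\delta\ln(d/\delta))$.

(F3) Fix a density matrix $\rho$ and $\eta>0$. If $\Pi_N$ are projectors of rank at most $e^{N(S(\rho)-\eta)}$, then $\mathrm{Tr}(\Pi_N\rho^{\otimes N})\to0$.

(F4) The vertices of a rooted tree of size $k$ can be ordered, parents before children, in $k!/\prod_xs_x$ ways. Here $s_x$ is the size of the subtree rooted at $x$.

**The sum rule.** We prove it in a general form.

**Theorem 2.** *Let $H=\sum_{\alpha\in\mathcal T}c_\alpha P_\alpha$ with complex $|c_\alpha|\le J$. Suppose each $P_\alpha$ is a tensor product of operators of norm at most $1$ on one site or two neighbouring sites, and at most $\kappa$ terms meet any site. Let*
$$\Psi=\Big(\bigotimes_x\Gamma_x\Big)e^H\bigotimes_x\phi_x,$$
*with unit vectors $\phi_x$ and linear maps $\|\Gamma_x\|\le1$, and assume $\|\Psi\|\ge e^{-\kappa Jn}$. Then the normalized state satisfies, for every admissible family,*
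$$\sum_{A\in\mathcal A}S(A)\le(48D+25)\ln(\kappa+2)\,\lceil\kappa J\rceil\, n .$$

The assumption on $\|\Psi\|$ is automatic in our applications, because $\|H\|\le\kappa Jn$. For Eq. (2) we have $\|\Psi\|\ge\langle+|e^H|+\rangle\ge e^{-\|H\|}$. If every $\Gamma_x=I$, then $\|\Psi\|\ge\|e^{-H}\|^{-1}\ge e^{-\|H\|}$ for any $H$.

We first set up the representation and prove three lemmas. Give each term $\alpha$ an independent Poisson process of rate $J$ on $[0,1]$. At each of its events apply $(c_\alpha/J)P_\alpha$, absorbing the scalar into one tensor factor. A given sequence of $p$ terms occurs with probability $e^{-J|\mathcal T|}J^p/p!$. The Taylor series of $e^H$ therefore gives

$$\Psi=e^{J|\mathcal T|}\ \mathbb E\bigotimes_xu_x,\qquad\|u_x\|\le1. \tag{5}$$

The vector $u_x$ depends only on the time-ordered list of events whose terms meet $x$.

Let $m=\lceil\kappa J\rceil$. For each site $x$, cut $[0,1]$ into $m$ equal intervals. Bisect any interval that contains at least two events meeting $x$, and continue until none does. Let $t_x$ be the number of bisections. The *record* of $x$ is the resulting binary forest, with each leaf marked as empty or with the term of its single event. The record determines $u_x$. Listing its $m+2t_x$ nodes in preorder encodes it as a word over $\kappa+2$ symbols.

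***Lemma 2.1.*** *For every site, $\mathbb E\,(4/3)^{t_x}\le2^m$.*

**Proof.** Consider an interval whose expected number of events is $\mu\le1$. Let $f_d(\mu)$ be the expectation of $(4/3)^t$, where $t$ counts its bisections in the first $d$ generations. The probability $p$ of at most one event is at least $1-\mu^2/2$. The two halves are independent, so
$$f_{d+1}(\mu)=p+\tfrac43\big(f_d(\mu/2)^2-p\big),\qquad f_0=1.$$
If $f_d(\mu)\le1+\mu^2$ for all $\mu\le1$, then
$$f_{d+1}(\mu)\le\tfrac43(1+\mu^2/4)^2-\tfrac13(1-\mu^2/2)\le1+\tfrac{11}{12}\mu^2.$$
By induction $f_d\le2$ for all $d$. Now use monotone convergence and the independence of the $m$ intervals. ∎

Take $N$ independent copies of all the processes, and from now on let $t_x$ count bisections in all copies. By Eq. (5), $\Psi^{\otimes N}=\sum_\tau\Psi_\tau$, where $\tau=(\tau_x)_{x\in\Lambda}$ and
$$\Psi_\tau=e^{NJ|\mathcal T|}\ \mathbb E\bigotimes_x\mathbf 1[t_x=\tau_x]\,u_x^{(1)}\otimes\dots\otimes u_x^{(N)} .$$

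***Lemma 2.2.*** *For every region, $\mathrm{rk}_A\Psi_\tau\le\prod_{x\in\partial A}(\kappa+2)^{Nm+2\tau_x}$.*

**Proof.** Condition on the records of all sites of $\partial A$. Fixing a record means prescribing, for each term separately, its number of events in each leaf interval. So the processes of different terms remain independent.

The factors at sites of $\partial A$ are now constant. The factors at the other sites of $A$ depend only on terms contained in $A$. The factors outside $A$ depend only on terms not contained in $A$. Hence the conditional expectation is a product vector across the cut. The stated bound counts the possible records with $t_x=\tau_x$. ∎

Different vectors $\Psi_\tau$ have low rank across different cuts, and they may cancel strongly. The next lemma is insensitive to both problems.

***Lemma 2.3.*** *Let $A_1,\dots,A_k$ be pairwise nested or disjoint, and let $\psi$ be a unit vector. Suppose that, as $N\to\infty$, $\psi^{\otimes N}$ is within $o(1)$ of a sum of $\mathrm{poly}(N)$ vectors, each with $\prod_j\mathrm{rk}_{A_j}\le e^{NR}$. Then $\sum_jS(A_j)\le R$.*

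**Proof.** Suppose $\sum_jS(A_j)=R+2k\eta$ with $\eta>0$. Each summand then has $\mathrm{rk}_{A_j}\le e^{N(S(A_j)-2\eta)}$ for some $j$. Group the summands by such a $j$. For large $N$ this gives
$$\psi^{\otimes N}=\sum_j\Phi_j+o(1),\qquad\mathrm{rk}_{A_j}\Phi_j\le e^{N(S(A_j)-\eta)}.$$

Number the regions by increasing size. For $i<j$, the region $A_i$ lies on one side of the cut $A_j$. An operator on the copies of $A_i$ therefore cannot increase $\mathrm{rk}_{A_j}$.

Define projectors recursively. Let $\Pi_j$ project onto the support of the reduced state of $Q_{j-1}\cdots Q_1\Phi_j$ on the copies of $A_j$, and let $Q_j=I-\Pi_j$. Then $Q_k\cdots Q_1$ annihilates every $\Phi_j$, so $Q_k\cdots Q_1\psi^{\otimes N}\to0$. On the other hand, $\Pi_j$ has rank at most $e^{N(S(A_j)-\eta)}$. Telescoping and (F3) give
$$\|Q_k\cdots Q_1\psi^{\otimes N}-\psi^{\otimes N}\|\le\sum_j\|\Pi_j\psi^{\otimes N}\|\to0,$$
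a contradiction. ∎

**Proof of Theorem 2.** Colour the sites properly with $\chi=2D+1$ colours. Sites of one colour share no term, so their $t_x$ are independent. Hölder's inequality and Lemma 2.1 give
$$\mathbb E\,(4/3)^{\sum_xt_x/\chi}\le2^{Nmn/\chi}.$$
Put $t_*=12\chi mn$. By Markov's inequality, $\Pr[\sum_xt_x>Nt_*]\le e^{-3Nmn}$.

Since $J|\mathcal T|\le mn$, the sum of all $\Psi_\tau$ with $\sum_x\tau_x>Nt_*$ has norm at most $e^{-2Nmn}$. This is at most $e^{-Nmn}\|\Psi\|^N$, so we may discard it. At most $(Nt_*+1)^n$ vectors remain, which is polynomial in $N$ for fixed $n$. The boundaries are disjoint, so by Lemma 2.2 each of them satisfies
$$\prod_{A\in\mathcal A}\mathrm{rk}_A\Psi_\tau\le(\kappa+2)^{N(mn+2t_*)}.$$
Lemma 2.3 completes the proof. ∎

**Track machines.** A *track machine* has a head that moves on a directed graph, and some bits with given initial values. Vertices and bits sit on lattice sites, with a bounded number per site. Each edge $e$ joins equal or neighbouring sites. It applies an operator $O_e\in\{I,X,|0\rangle\langle0|,|1\rangle\langle1|\}$ to one bit at the site of its tail.

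A *test* is a pair of edges that carry the two projectors on the same bit. A *coin* is a pair of edges with $O_e=I$ and weight $\omega_e=2^{-1/2}$. All other edges have $\omega_e=1$. We impose three rules:

- At most one edge leaves a vertex, unless the outgoing edges form a test or a coin.
- At most one edge enters a vertex, unless the incoming edges form a test.
- No edge enters the start vertex, and none leaves the halting vertex.

A *state* is a vertex together with values of the bits. Every state has at most one predecessor, and the initial state has none. So the states connected to the initial state, by forward or backward steps, form a tree rooted at it. The machine *runs in time $T$* if every leaf has depth $T$ and has its head at the halting vertex. Its *output* is the unit vector in which each leaf has amplitude $\prod\omega_e$, taken along its branch.

**Theorem 3.** *Let $b,w\ge1$ and $r=2^b$. There is a track machine on a strip of $2w$ columns and $r$ rows that starts and halts at one corner and runs in time $O(wr(w+r^2)/b)$. Its output is a basis state times at least $wr/2$ Bell pairs, each shared between the left and right halves.*

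**Proof.** The head will carry $b$ bits per trip, encoded in the row along which it travels. This saving cancels the cost $\ln n$ per step in Theorem 4.

*Programs in one column.* A NOT, CNOT or Toffoli gate on nearby bits is built as follows. The track branches by tests on the controls, flips the target on one arm, and merges by the same tests. The arms are padded to equal length. A coin, a flip on one arm and a merging test turn a bit $0$ into a uniform bit.

Each column holds a bounded number of registers, with at most one bit of each per row. A *sweep* runs up and down the column and applies boundedly many gates per site. A bounded number of sweeps can rotate a register cyclically, or replace each bit by the parity of itself and the bits above it. With a scratch register that is afterwards uncomputed, they can also subtract a bit from a binary number, or flip a bit if the number is zero.

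To repeat a routine $k\le r$ times, use a private $k$-bit counter initialized to $10\cdots0$. The entry track and the return track merge by a test on the first counter bit, with $1$ for entry. After the routine, rotate the counter and branch on the same bit, with $1$ for exit. The routine is laid out only once. Thus a fixed program of sweeps and loops uses boundedly many vertices per site, and its duration does not depend on the data.

*Binary to unary.* Let $d$ be a $b$-bit number modulo $r$, and let $U$ be an $r$-bit register equal to zero. Repeat $r$ times: flip $U_0$ if $d=0$, decrement $d$, and rotate $U$ down by one row. This restores $d$ and leaves a single $1$ in $U$, at row $d$.

Next take the parities described above and flip $U_0$, so that $U$ has exactly $d$ ones. Repeat $r$ times: subtract $U_0$ from $d$ and rotate $U$. Then undo the flip and the parities. The whole program $\mathcal E$ sets $d$ to zero and leaves its old value as the position of the single $1$ in $U$. It takes time $O(r^2)$, and so does its inverse.

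*Lanes.* Along each row runs a rightward track, called a lane. Along row $0$ there is also a leftward return lane. Every site has a flag bit. Each ramp on or off a lane is part of a test on the local flag, with $1$ for the ramp and $0$ for going straight. A column is *open* if its flags are all $1$, and closed if they are all $0$. Whenever the head is on a lane, exactly one column in each half is open. Initially these are columns $1$ and $w+1$.

*A transfer from column $x$ to column $x+w$.* Each column has an $r$-bit memory, initially zero.

1. In column $x$, fill $d$ with $b$ uniform bits. Copy them into the first $b$ memory bits, rotate the memory by $b$, and apply $\mathcal E$.
2. Climb the column, testing $U$. At the row $j$ with $U_j=1$, flip that bit and enter lane $j$.
3. Leave the lane at column $x+w$ and flip its bit $U_j$ to $1$. Merge into a climbing track by a test on this bit, with $1$ from the lane and $0$ from below. Climb to the top and come back down.
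4. Apply $\mathcal E^{-1}$. Swap $d$ with the first $b$ memory bits, and rotate the memory by $b$.
5. Close this column and open the next right column. From there take the return lane to column $x$. Close it and open the next left column.

"Next" is cyclic within each half, which needs one extra track along row $0$ in each half. All lanes are laid identically, and both climbs use the same number of edges per row. The two climbs cover $r-1$ rows in total, so the duration does not depend on $j$. It is $O(w+r^2)$.

A pass consists of the transfers for $x=1,\dots,w$. Repeat the pass $\lfloor r/b\rfloor$ times. The memories of columns $x$ and $x+w$ then share $b\lfloor r/b\rfloor\ge r/2$ independent uniform bits, and every other bit has a fixed value. All leaves have equal amplitude, so these shared bits are Bell pairs. ∎

**Running a track machine in the 2L-QRBM.**

**Theorem 4.** *Let a track machine on $\Lambda$ run in time $T$. Take a spanning tree of $\Lambda$, rooted at the site of the halting vertex, with subtree sizes $s_x$. There are constants $q_0,C_1$ such that, if*
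$$Jn\ge C_1\Big(n+\sum_x\ln s_x+T\ln(nT)\Big), \tag{6}$$
*then some short-range 2L-QRBM with weight bound $J$, at most $q_0$ nodes per site and no hidden nodes has a trial state within $O(n^{-2})$ of $|\mathrm{output}\rangle\otimes|\mathrm{rest}\rangle$. Each machine bit is encoded in qubits at its own site.*

**Proof.** *The Hamiltonian.* The head is one register. Its levels are the track vertices, together with six levels $e_1,\dots,e_6$ for each edge $e$, placed at the site of its tail. Each bit is a register with a value and one of three modes: idle $\mathsf i$, read $\mathsf r$, write $\mathsf w$. Put $g_e=\mathsf w$ if $O_e=X$, and $g_e=\mathsf r$ otherwise. Let $\Pi^e_g$ project the bit of $e$ onto mode $g$. Define

$$\begin{aligned}H_C=\sum_{e=(u\to v)}\Big[&|e_1\rangle\langle u|+|e_2\rangle\langle e_1|\otimes\Pi^e_{\mathsf i}+|e_3\rangle\langle e_2|+\tfrac{\omega_e}4|e_4\rangle\langle e_3|\otimes O_e\Pi^e_{g_e}\\&+|e_5\rangle\langle e_4|+|e_6\rangle\langle e_5|\otimes\Pi^e_{\mathsf i}+|v\rangle\langle e_6|\Big]+\sum_{\rm bits}\big(|\mathsf r\rangle+|\mathsf w\rangle\big)\langle\mathsf i|+\mathrm{h.c.}\end{aligned}$$

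Each site also gets an avalanche register with levels $0,1,2,3$. Write $\sigma^{ij}=|i\rangle\langle j|+|j\rangle\langle i|$, and let $\pi(x)$ be the parent of $x$. Put
$$B_0=\sum_x\big(\sigma_x^{01}+\sigma_x^{23}+J|3\rangle\langle3|_x\big)+\sum_{x\ne\rm root}|3\rangle\langle3|_{\pi(x)}\otimes\sigma_x^{12},\qquad B_1=B_0+\sigma^{12}_{\rm root}.$$
With $\Pi$ the projector of the head onto the halting vertex, set
$$H=\varepsilon H_C+B_0+\Pi\otimes\sigma^{12}_{\rm root}.$$
Here $\varepsilon=n^{-2}/((T'+1)h^{33})$, with $T'=9T$ and $h=\max\{1,\|H_C\|\}=O(n)$. The initial vector is $|\gamma_0\rangle|\mathbf 0\rangle$. The configuration $\gamma_0$ is the initial machine state with all modes idle.

*Reduction to Eq. (1).* On each register, the operators that occur in two-register terms commute:

- On the head they have mutually orthogonal supports.
- On a bit they are $\Pi_{\mathsf i}$, diagonal operators times $\Pi_{\mathsf r}$, and $X\Pi_{\mathsf w}$.
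- On an avalanche register they are $\sigma^{12}$ and $|3\rangle\langle3|$.

They are therefore diagonal in a real orthonormal basis that contains the initial vector and mixes only levels at the same site. Assign one qubit to each vector $k$ of this basis. Encode $k$ by setting that qubit to $1$ and the other qubits of the register to $0$. Replace $|k\rangle\langle k|$ by $(I-Z_k)/2$, and $|k\rangle\langle l|+\mathrm{h.c.}$ by $(X_kX_l+Y_kY_l)/2$.

The code space is invariant, and on it the new Hamiltonian equals $H$ exactly. Now conjugate by $X$ on the qubits that start in $1$, and then by a Hadamard gate on every qubit. The initial state becomes $|+\cdots+\rangle$, and the couplings remain of type $XX$, $YY$ and $ZZ$. Up to an additive constant this is a short-range Hamiltonian of the form (1). Its weights are at most $J/2+O(1)\le J$. We analyse it in the original basis, where all matrix entries are nonnegative.

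*A height function.* To a configuration of head and bits we associate a machine state. For $e=(u\to v)$, count $e_1,e_2,e_3$ as $u$ and $e_4,e_5,e_6$ as $v$. This state changes only by forward or backward machine steps. We may therefore restrict to configurations whose state lies in the tree of the machine. If that state has depth $t$, define the height as follows.

| Head position | Height |
|---|---|
| a track vertex | $9t$ |
| $e_1$ | $9t+1$ |
| $e_2$, $e_3$ | $9t+2$, $9t+3$ respectively, plus $1$ if the bit of $e$ is in mode $g_e$ |
| $e_4$, $e_5$ | $9t-4$, $9t-3$ respectively, plus $1$ if the bit of $e$ is idle |
| $e_6$ | $9t-1$ |

Every move of $H_C$ changes the height by at most one. The configurations of height $T'$ are exactly the halted ones. Let $F$ be the part of $H_C$ that raises the height.

Nine raising moves from a track vertex traverse one edge. Its bit must start idle, changes mode at $e_2$ or $e_3$, and returns to idle at $e_4$ or $e_5$. These four orders have total weight $\omega_e$. So on heights divisible by $9$, the operator $F^9$ performs one machine step wherever the relevant bit is idle. It has norm at most $1$ there, because distinct states have distinct children. Since $\|F\|\le h$, we obtain
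$$\|F^j\|\le h^{16}\ \text{ for all }j,\qquad F^{T'}|\gamma_0\rangle=|\mathrm{out}\rangle. \tag{7}$$
Here $|\mathrm{out}\rangle$ is the output with all modes idle.

*The expansion in $\varepsilon$.* The Dyson series is a sum over walks $\gamma=(\gamma_0,\dots,\gamma_p)$ of $H_C$:
$$e^H|\gamma_0\rangle|\mathbf0\rangle=\sum_\gamma\varepsilon^p\,\mathrm{wt}(\gamma)\,|\gamma_p\rangle\otimes\xi(\gamma),$$
$$\xi(\gamma)=\int_{0\le t_1\le\dots\le t_p\le1}e^{(1-t_p)B_{a_p}}\cdots e^{(t_2-t_1)B_{a_1}}e^{t_1B_{a_0}}|\mathbf0\rangle\,dt .$$
Here $\mathrm{wt}(\gamma)$ is the product of the matrix entries along the walk. The index $a_i$ is $1$ if $\gamma_i$ is halted, and $0$ otherwise. We split the walks into three classes.

(a) *Walks of length $T'$ that halt.* They rise at every step. Their sum is $\varepsilon^{T'}|\mathrm{out}\rangle\otimes\xi_*$, where
$$\xi_*=\int_0^1\frac{t^{T'-1}}{(T'-1)!}\,e^{(1-t)B_1}e^{tB_0}|\mathbf0\rangle\,dt .$$
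We bound the component of $\xi_*$ on $|\mathbf3\rangle=|3\cdots3\rangle$ from below. Consider the orders of the $3n$ moves $0\to1\to2\to3$ in which each parent finishes before its children begin. By (F4) there are at least $(3n)!/\prod_x(3s_x)^3$ of them. Hence
$$\langle\mathbf3|e^{B_1/3}|\mathbf0\rangle\ge\prod_x(9s_x)^{-3}.$$
Also $\langle\mathbf3|e^{B_1/3}|\mathbf3\rangle\ge e^{Jn/3}$. Restrict the integral to $t\le1/3$, and use $e^{tB_a}\ge I$ entrywise for the remaining time. This gives
$$\|\xi_*\|\ge(3T')^{-T'}e^{Jn/3}\prod_x(9s_x)^{-3}. \tag{8}$$

(b) *Walks of length $T'+j$, with $j\ge1$, that halt at some point.* They have $a_i=0$ for $i<T'$. Since $B_0\le B_1$ entrywise, $\xi(\gamma)\le\xi_*/j!$ entrywise.

Each such walk has at least $T'$ raising steps. So $\sum_\gamma\mathrm{wt}(\gamma)|\gamma_p\rangle$ is entrywise at most the sum of all words with $T'$ letters $F$ and $j$ letters $H_C$, applied to $|\gamma_0\rangle$. There are at most $(T'+1)^j$ words. By Eq. (7), each has norm at most $h^{j+16(j+1)}\le h^{33j}$. Relative to (a), this class therefore has norm at most
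$$\sum_{j\ge1}\frac{(\varepsilon(T'+1)h^{33})^j}{j!}\le2n^{-2}.$$

(c) *Walks that never halt.* Under $B_0$, all avalanche registers stay in levels $0$ and $1$, so $\|e^{B_0}|\mathbf0\rangle\|\le e^n$. This class has norm at most $e^{\varepsilon h+n}\le e^{n+1}$. By Eq. (8), its norm relative to (a) is at most
$$e^{n+1}(3T'/\varepsilon)^{T'}e^{-Jn/3}\prod_x(9s_x)^3 .$$
This is at most $n^{-2}$ under condition (6), if $C_1$ is large enough.

The normalized state is thus within $O(n^{-2})$ of $|\mathrm{out}\rangle\otimes\xi_*/\|\xi_*\|$. ∎

To apply Theorem 4 with constant $J$, we need a tree with small subtrees.

***Lemma 4.1.*** *For $D\ge2$, the lattice has a spanning tree rooted at the origin with $\sum_x\ln s_x=O(n)$.*

**Proof.** First let $D=2$. Let $\nu(x)$ be the exponent of $2$ in $x$, with $\nu(0)=\infty$. The parent of $(x,y)\ne(0,0)$ is $(x-1,y)$ if $\nu(x)\le\nu(y)$, and $(x,y-1)$ otherwise. Call $\max\{\nu(x),\nu(y)\}$ the level of the site.

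The level never decreases on the way to the root. It stays at a finite value $i$ for at most $3\cdot2^i$ steps: fewer than $2^i$ vertical steps give $\nu(y)\ge i$, and at most $2^{i+1}$ horizontal steps then give $\nu(x)>i$. So all descendants of a site of level $i$ lie within distance $6\cdot2^i$, and its subtree has size $O(4^i)$. At most $2L^2/2^i$ sites have level $i$. The fewer than $2L$ sites on the axes contribute at most $\ln n$ each. The sum is $O(L^2)$.

For $D>2$, use this tree in each of the $L^{D-2}$ parallel planes, and join their roots by any spanning tree in the remaining directions. Only the subtrees of those roots change. ∎

**Proof of Theorem 1.** *Part (i)* is Theorem 2 with $\kappa=O(Dq^2)$.

*Part (ii).* By translation invariance and strong subadditivity, the entropy of a box is concave in each side length. It vanishes at length zero. So shortening each side by at most half leaves at least a fraction $2^{-D}$ of the entropy.

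Let $\ell$ be the shortest side of $A$; we may assume $\ell<L$. For $0\le j\le\ell/4$, remove $j$ layers from both ends of $A$ in each direction in which it does not wrap around the torus. This gives at least $\ell/4$ nested boxes with disjoint boundaries, each of entropy at least $2^{-D}S(A)$. The torus contains at least $n/(2^D|A|)$ disjoint translates of $A$. Applying (i) to all the resulting boxes gives
$$\frac n{2^D|A|}\cdot\frac\ell4\cdot2^{-D}S(A)\le CJn .$$
The claim follows because $|A|/\ell\le|\partial A|$.

*Part (iii), upper bound.* Put $a=\ell^{D-1}$. Clearly $S(A)\le q\ell^D\ln2$. Let $A_j$ be $A$ with $j$ outer layers removed. By (F1), $S(A_j)\ge S(A)-j\lambda$, where $\lambda=2Dqa\ln2$. Hence
$$CJn\ge\sum_{j\ge0}S(A_j)\ge\frac{S(A)^2}{2\lambda},$$
which gives $S(A)=O(\sqrt{Jna})$.

*Part (iii), lower bound.* For a small constant $\eta>0$, set
$$\bar w=\eta\sqrt{Jn/a},\qquad w=\min\{\lceil\ell/2\rceil,\lfloor\bar w\rfloor\}.$$
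We have $\bar w\ge\eta\sqrt L\ge L^{1/4}$ for large $L$. Let $r$ be the largest power of two not exceeding $\max\{2,\sqrt w\}$.

Some face of $A$ has at least $\lceil\ell/2\rceil$ layers of sites beyond it. Across this face place $\lfloor\ell/r\rfloor\ell^{D-2}$ disjoint strips from Theorem 3, each with one half inside $A$. If $\ell=1$, use one strip with its two rows on the same sites. Join the strips in snake order by tracks with $O_e=I$, and end with such a track to the origin. This machine produces at least $wa/4$ Bell pairs in time
$$T=O\Big(\frac{aw^2}{\ln2w}+L\Big)=O\Big(\frac{a\bar w^2}{\ln2\bar w}+L\Big)=O\Big(\frac{\eta^2Jn}{\ln n}+L\Big). \tag{9}$$
The middle step uses that $w^2/\ln2w$ increases for $w\ge1$. The implied constants do not depend on $\eta$.

Also $T=O(n^2)$, so $\ln(nT)=O(\ln n)$. By Lemma 4.1, condition (6) holds when $\eta$ is small and $J_0$ and $L_0$ are large. Theorem 4 and (F2) then give $S(A)\ge(wa/4)\ln2-o(1)$. This is the lower bound in Eq. (4).

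*Part (iv), upper bounds.* These use the standard commutator expansion, as in [12]. Write $H=H_0+V$, where $V$ contains the terms crossing the cut. Let $E=e^He^{-H_0}$, and let $\|\cdot\|_P$ be the sum of the moduli of the Pauli coefficients. The vector $e^{H_0}|+\rangle$ is a product across the cut. So the Schmidt coefficients of $\psi$ sum to at most $\|E\|_P\|E^{-1}\|_P$. Comparison with the Rényi entropy of order $1/2$ gives
$$S(A)\le2\ln\big(\|E\|_P\|E^{-1}\|_P\big).$$
We have $E=\sum_pE_p/p!$, with $E_0=I$ and $E_{p+1}=VE_p+[H_0,E_p]$. The series for $E^{-1}$ has $-E_pV$ in place of $VE_p$, and obeys the same estimates.

Put $g=4\kappa J$ and $v=\kappa J|\partial A|$. Each Pauli string in $E_p$ occupies at most $2p$ sites, so $\|E_{p+1}\|_P\le(v+gp)\|E_p\|_P$. For $g\le1/2$ this yields $\|E\|_P\le(1-g)^{-v/g}\le e^{2v}$, and hence $S(A)\le8v$.

On a chain, attach to each string an interval containing its support, starting from the two sites at the cut. A step keeps an interval of length $s$ with total weight at most $gs$. It extends the interval by one site with total weight at most $g$. Therefore
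$$\|E\|_P\le\sum_{i,j\ge0}\frac{g^j\,(g(j+2))^i}{j!\,i!}=\exp(2g+ge^g),$$
and the entropy is $e^{O(J)}$.

*Part (iv), lower bound.* Take a chain of $n=\lfloor e^{\eta J}\rfloor$ sites, and use the chain itself as the spanning tree. Then $\sum_x\ln s_x\le\eta Jn$. Use Theorem 3 with $w=\lfloor\sqrt n\rfloor$ and $r=2$, placing both rows on the same sites. Then $T=O(n)$, so condition (6) holds for small $\eta$ and large $J$. Theorem 4 and (F2) give entropy $\Omega(e^{\eta J/2})$. ∎

**A fixed Hamiltonian.** If the form (1) is dropped, no coupling needs to depend on the size or on the position.

**Theorem 5.** *For each $D\ge2$ there is a translation-invariant nearest-neighbour Hamiltonian $H$ on qudits, with terms independent of $L$, that has the following property. For large $L$ and every cube $A$ of side $\ell\le L/2$, there is a basis state $|z\rangle$ such that the normalized state $e^H|z\rangle$ has $S(A)=\Omega(\min\{\ell^D,\sqrt{n\ell^{D-1}}\})$.*

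**Proof.** Take the machine of Eq. (9) with $J=1$, so that $T=O(n/\ln n)$, and the tree of Lemma 4.1. Each site stores its machine bits, the position of the head if it is there, an avalanche bit, and a copy of the avalanche bit of each child. Avalanche bits and copies start at $0$. Let $G$ be the sum of the following terms.

- For each edge, $\omega_e|v\rangle\langle u|\otimes O_e+\mathrm{h.c.}$ The edge into the halting vertex acts only if the avalanche bit of the root is $0$.
- A flip of the root's avalanche bit, if the head is halted and the root's copies are all $0$.
- For every other site, a joint flip of its avalanche bit and the copy at its parent. It acts if the parent's avalanche bit is $1$ and the site's own copies are all $0$.

Let $\phi_t$ be the unit vector of the machine after $t$ steps. The evolution from $\phi_0\otimes|\emptyset\rangle$ stays in the span of the vectors $\phi_t\otimes|\emptyset\rangle$ and $\phi_T\otimes|Y\rangle$. Here $Y$, the set of avalanche bits equal to $1$, is a subtree containing the root. In this space let $Q$ project onto $t<T$. Then $\|QG\|\le2$.

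By (F4) and Lemma 4.1, for a large constant $\beta$,
$$\|e^{\beta G}\phi_0\otimes|\emptyset\rangle\|\ge\frac{\beta^{n+T}}{(n+T)!}\cdot\frac{n!}{\prod_xs_x}\ge\beta^ne^{-O(n)}\ge e^{2n}.$$
The eigenvalues of $\beta G$ below $n$ contribute a vector of norm at most $e^n$. So the normalized state is within $e^{-n}$ of its projection $\psi'$ onto the eigenspaces with $G\ge n/\beta$. There we have $\|Q\psi'\|\le\|QG\|\,\|G^{-1}\psi'\|\le2\beta/n$. The state is thus $O(1/n)$-close to $\phi_T\otimes|\mathrm{rest}\rangle$, and (F2) gives the entropy bound.

The local terms of $G$ come from a finite list that does not depend on $L$ or $A$. Add to each site a conserved label that names its terms. Let $H$ apply $\beta$ times the terms named by the labels. This $H$ is fixed and translation invariant, and the labels are part of $|z\rangle$. ∎
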